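# Supervised Gradual Domain Adaptation of Halfspaces at the Optimal Rate in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In supervised gradual domain adaptation, a learner receives $n$ labeled examples from each domain in a slowly shifting sequence and must classify the last one, the $T$-th. The known statistically optimal methods minimize the 0–1 loss over a window of past domains. This is intractable even for linear classifiers, because stale examples act as adversarial noise. We show that the optimal rate can nevertheless be reached in nearly linear time. Suppose that consecutive domains are within total variation distance $\Delta$ and that the last labeled domain is separable with margin $\gamma$. Then a cascade of logarithmically many perceptrons has expected target error
$$\tilde O\Big(\Delta+\sqrt{\tfrac{\Delta}{n\gamma^2}}+\tfrac1{nT\gamma^2}\Big),$$
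which is minimax optimal up to logarithmic factors. In the classical drift model ($n=1$), this improves the best efficient rate from $\sqrt\Delta/\gamma^{3/2}$ to the optimal $\sqrt\Delta/\gamma$. Under Massart noise, the same method improves the best efficient excess error from $\Delta^{1/3}/\gamma$ to $(\Delta/\gamma^2)^{1/3}$. The noiseless guarantee extends to Wasserstein shifts. The order of the domains is essential: under an average-case hardness assumption, no efficient learner achieves it from pooled data.

## 1 Introduction

Labeled data are often collected over a period in which their distribution changes. Old examples are plentiful but partly wrong about the present, and recent examples are accurate but scarce. Dong, Zhou, Wang and Zhao (2022) formalized this problem as supervised gradual domain adaptation. They bounded the target error of empirical risk minimization, and suggested that the temporal structure of the domains may give an advantage over treating them as unordered sources.

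The statistical side of the problem is well understood when shifts are measured in total variation. One minimizes the number of errors on a window of suitable length (Helmbold and Long, 1994; Long, 1999). For halfspaces with margin $\gamma$, one example per domain and shifts of size $\Delta$, this gives the optimal error $\tilde\Theta(\sqrt\Delta/\gamma)$. However, the window need not be separable even when each domain is. Minimizing errors on it is an instance of agnostic learning, which is computationally hard (Daniely, 2016).

Without distributional assumptions, efficient algorithms have so far lost a polynomial factor. The method of Helmbold and Long (1994) gives $\tilde O(\sqrt\Delta/\gamma^2)$. Ma, Cao, Diakonikolas and Diakonikolas (2026) improved this to $\tilde O(\sqrt\Delta/\gamma^{3/2})$ and gave the first efficient learner under Massart noise. Both of their bounds become vacuous at $\Delta\approx\gamma^3$, although learning is possible up to $\Delta\approx\gamma^2$. The obstacle is that, under a convex loss, one stale example can outweigh $1/\gamma$ good ones.

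In this paper, we close the gap in the noiseless case and reach the threshold $\Delta\approx\gamma^2$ in the noisy case. The table gives the rates for $n=1$ and a long trajectory, without logarithmic factors.

| | Separable | Massart noise at most $\eta$ |
|---|---|---|
| Helmbold and Long (1994), efficient | $\sqrt\Delta/\gamma^2$ | – |
| Ma et al. (2026), efficient | $\sqrt\Delta/\gamma^{3/2}$ | $\eta+\Delta^{1/3}/\gamma$ |
| **This paper, nearly linear time** | $\sqrt\Delta/\gamma$ | $\eta+\Delta^{1/3}/\gamma^{2/3}$ |
| Unlimited computation (constant $\eta$) | $\sqrt\Delta/\gamma$ | $\eta+\sqrt\Delta/\gamma$ |

Our results hold for every batch size and trajectory length, and we assume a margin only on the last labeled domain. They lead to two observations. (1) Temporal order is a computational resource: there are problems that are easy with time stamps and hard once the domains are pooled. (2) Scarce recent data are best used to correct a model trained on old data. The correction needs far fewer examples than retraining does.

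## 2 Related Work

**Gradual domain adaptation.** Kumar, Ma and Liang (2020) and Wang, Li and Zhao (2022) analyze self-training when the intermediate domains are unlabeled. Dong et al. (2022) treat labeled domains, with Wasserstein shifts and Lipschitz losses. Their bound has a shift term proportional to $T\Delta$. They do not study lower bounds or running time.

**Learning with drifting distributions.** The model with one example per domain goes back to Bartlett (1992) and Helmbold and Long (1994). For VC dimension $d$, the optimal rates are $\sqrt{d\Delta}$ in the realizable case and $(d\Delta)^{1/3}$ in the agnostic case (Barve and Long, 1997; Long, 1999). Mazzetto and Upfal (2023) adapt to unknown drift by comparing windows of doubling length. These methods rely on empirical risk minimization. Hanneke, Kanade and Yang (2015) efficiently attain $\tilde O(\sqrt{d\Delta})$ for halfspaces when the inputs are uniform on the sphere. The closest work to ours is Ma et al. (2026). Besides the upper bounds above, they give low-degree evidence that efficient learners must incur excess error $\Delta^{1/3}\gamma^{-1/6}$ under label noise.

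**Techniques.** We borrow several ideas.

- Keeping a signed sum small with a linear restoring force comes from the self-balancing walk of Alweiss, Liu and Sawhney (2021).
- Controlling adaptivity through a short record of rare updates is a description-length argument from adaptive data analysis (Dwork et al., 2015).
- Our concentration step uses an offset process, as in Rakhlin and Sridharan (2014).
- Our weights under Massart noise are those of the Perspectron (Chandrasekaran et al., 2024; see also Diakonikolas and Zarifis, 2024).

The cascade and its balancing lemma are the new ingredients.

## 3 Preliminaries

Let $\mathbb B$ be the unit ball of $\mathbb R^d$. The domains $P_1,\dots,P_T$, with $T\ge2$, are distributions of $(X,Y)\in\mathbb B\times\{\pm1\}$. Throughout, $\gamma,\Delta\in(0,1]$.

**Definition 3.1 (Supervised gradual domain adaptation).** The learner receives $n$ examples from each of $P_1,\dots,P_{T-1}$, all independent, together with their domain indices. It outputs a possibly randomized classifier $h$. Its target error is $\operatorname{err}_T(h)=\Pr_{P_T}[h(X)\ne Y]$.

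We measure shifts in total variation, and treat Wasserstein shifts in Section 5.

**Assumption 3.1.** $\operatorname{TV}(P_t,P_{t+1})\le\Delta$ for all $1\le t<T$.

We use one of the following two assumptions. Both concern only the last labeled domain.

**Assumption 3.2 (Margin).** Some $w\in\mathbb B$ satisfies $\mathbb E_{P_{T-1}}(1-Y\,w\cdot X/\gamma)_+\le\alpha$. The case $\alpha=0$ is separability with margin $\gamma$.

**Assumption 3.3 (Margin with Massart noise).** For some $w\in\mathbb B$ and $\eta<1/2$, almost surely under $P_{T-1}$ we have $|w\cdot X|\ge\gamma$ and $\Pr[Y\neq\operatorname{sign}(w\cdot X)\mid X]\le\eta$.

We represent an example by $Z=YX$. Our algorithm outputs $\operatorname{sign}f(x)$ for an odd function $f$, with ties broken by a fair coin. Its error is then $\mathbb E\,\chi(f(Z))$, where $\chi(s)=\mathbf 1[s<0]+\frac12\mathbf 1[s=0]$.

We write $\Gamma=\log_2(4n\min\{T,1/(\gamma\Delta)\})$. Constants in $O(\cdot)$ are absolute.

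## 4 Theoretical Results

We first state the guarantees and discuss their consequences. We then describe the algorithm and sketch its analysis.

**Theorem 4.1.** *Let*
$$\varepsilon=\Delta+\sqrt{\frac{\Delta}{n\gamma^2}}+\frac1{nT\gamma^2}.$$

*(i) Under Assumptions 3.1 and 3.2, there is a learner that, given $\Delta$ and $\gamma$, outputs $h$ with*
$$\mathbb E\operatorname{err}_T(h)\le 6\alpha+O(\Gamma^4\varepsilon).$$
*It uses $O(d\Gamma)$ arithmetic operations per example that it reads.*

*(ii) Let $\gamma\le1/2$ and $d\ge\gamma^{-2}$. Every learner, efficient or not, has $\mathbb E\operatorname{err}_T(h)\ge\min\{1,\varepsilon\}/48$ on some sequence that satisfies Assumption 3.1 and in which every domain is separable with margin $\gamma$.*

Part (i) is the main result. Part (ii) is a batch version of the classical lower bounds for drift.

**Theorem 4.2.** *Under Assumptions 3.1 and 3.3, there is a learner with the same cost per example that, given $\Delta,\gamma,\eta$, outputs $h$ with*
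$$\mathbb E\operatorname{err}_T(h)\le\eta+O(\Gamma^6)\left(\Delta+\Big(\frac{\Delta}{n\gamma^2}\Big)^{1/3}+\frac1{\gamma\sqrt{nT}}\right).$$

**Remark 4.1.** The learner of Theorem 4.1 reads at most the last $\lceil(n\gamma^2\Delta)^{-1/2}\rceil$ labeled domains. By part (ii), a longer trajectory cannot improve the worst-case rate beyond logarithmic factors.

**Remark 4.2.** We do not claim that Theorem 4.2 has the best dependence on $\gamma$ among efficient learners. Its exponent of $\Delta$ matches the low-degree lower bound of Ma et al. (2026). Our bounds hold in expectation, while their upper bounds hold with probability $9/10$.

**Comparison with pooling the source domains.** Call a learner *pooled* if it accesses the data only through independent draws from $\frac1{T-1}\sum_{t<T}P_t$. It may take as many draws as its running time allows.

**Proposition 4.3.** *Assume that strongly refuting random $K$-XOR formulas is hard (Daniely, 2016, Assumption 1.2). There are parameters $n=1$ and $T,1/\gamma,1/\Delta=\operatorname{poly}(d)$ with the following property. On the sequences that satisfy Assumptions 3.1 and 3.2 with $\alpha=0$, the learner of Theorem 4.1 has expected error $o(1)$ as $d\to\infty$. No polynomial-time pooled learner has expected error at most $1/20$ on all of them.*

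**The algorithm.** The algorithm samples from distributions $Q_0,\dots,Q_L$ of $Z$, where $L\ge1$. In our application $Q_0$ is the last labeled domain, and $Q_1,\dots,Q_L$ are averages over windows of doubling length.

The parameters are integers $1\le n_1\le\dots\le n_{L+1}$, a tolerance $\kappa\in(0,\frac12]$, and a *rule*. A rule is a family of functions $\beta_j,\omega_j:\mathbb R\to[0,1]$ with $\beta_j\le\omega_j$, for $1\le j\le L+1$. For Theorem 4.1 we use the *perceptron rule*
$$\beta_j(s)=\omega_j(s)=\mathbf 1[s\le0],\qquad\kappa=\tfrac12 .$$
For any rule, set
$$m=3\sum_{l\le L}n_l+n_{L+1},\qquad \mu=\ln\frac{10L^2m^3}{\kappa},\qquad \Theta=\frac{20L^2\mu}{\kappa},\qquad\Lambda=\frac{L\Theta}{\kappa}.$$

The state consists of *perceptrons* $u_1,\dots,u_{L+1}$ and *buffers* $v_1,\dots,v_L$, all initially zero. The perceptrons form a decision list. Let $j(z)$ be the least $l\le L$ with $|u_l\cdot z|>\Theta$, or $L+1$ if there is none, and let
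$$f(z)=u_{j(z)}\cdot z .$$

A point $z$ *overflows* if $|v_k\cdot z|>\Theta$ for some $k<j(z)$. In that case we set $\beta(z)$, $\omega(z)$ and all weights $a_l(z)$ to zero. Otherwise, with $j=j(z)$, we set $\beta(z)=\beta_j(f(z))$, $\omega(z)=\omega_j(f(z))$ and
$$a_l(z)=0\ \ (l\ge j),\qquad a_{j-1}(z)=\beta(z),\qquad a_{l-1}(z)=a_l(z)-\omega(z)\frac{v_l\cdot z}{\Lambda}\ \ (1\le l<j).$$
Each correction has size at most $\omega(z)\kappa/L$. Hence, for $0\le l<j(z)$,
$$|a_l(z)-\beta(z)|\le\kappa\,\omega(z),\qquad |a_l(z)|\le\tfrac32\omega(z).\tag{1}$$

> **Procedure 1 (Perceptron cascade).** Repeat the following step $m$ times.
>
> Choose a move from $\{(l,0):1\le l\le L+1\}\cup\{(l,+),(l,-):1\le l\le L\}$. Each move with first coordinate $l$ has probability $n_l/m$. Draw $z\sim Q_l$ if the move is $(l,-)$, and $z\sim Q_{l-1}$ otherwise. Apply the first of the following cases that holds, if any.
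>
> 1. If $z$ overflows, let $k$ be the least level at which it does. Subtract $\Theta\operatorname{sign}(v_k\cdot z)\,z$ from $v_k$ and add the same vector to $u_k$. We call this a *transfer* at level $k$.
> 2. If the move is $(l,0)$ and $l=j(z)$, add $a_{l-1}(z)z$ to $u_l$.
> 3. If the move is $(l,+)$ and $l<j(z)$, add $a_{l-1}(z)z$ to $v_l$.
> 4. If the move is $(l,-)$ and $l<j(z)$, subtract $a_l(z)z$ from $v_l$.
>
> Output $f$ as it stood before a uniformly random step.

Complete proofs are in the appendix. We outline the argument here.

*Proof Sketch.* For a function $\varphi$ of the state and of $z$, let $\bar Q_l[\varphi]$ be its expectation when the state is taken before a uniformly random step and $z\sim Q_l$ is independent. Put $v_{L+1}=0$.

Transfers leave $u_l+v_l$ unchanged. Also, $a_{l-1}(z)$ vanishes unless $j(z)\ge l$, and $a_l(z)$ vanishes unless $j(z)>l$. The final state therefore satisfies
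$$\mathbb E[u_l+v_l]=n_l\big(\bar Q_{l-1}[a_{l-1}z]-\bar Q_l[a_lz]\big),$$
where the last term is absent for $l=L+1$. Dividing by $n_l$ and summing gives the exact identity
$$\bar Q_0[a_0z]=\sum_{l=1}^{L+1}\frac{\mathbb E[u_l+v_l]}{n_l}.\tag{2}$$

Under the perceptron rule, $a_0$ is nonnegative, and it is at least $1/2$ on every mistake that does not overflow. If $Q_0$ is separable, the left side of (2) thus has inner product with $w$ at least $\gamma/2$ times the probability of such a mistake. It remains to show that the right side is short.

Level $l$ sees on the order of $n_l\operatorname{TV}(Q_{l-1},Q_l)$ examples that reflect the shift. A direct bound pays for their number. The next lemma pays only for its square root.

**Lemma 4.4 (Balancing).** *Let $\delta_1\le\dots\le\delta_L$ satisfy $\operatorname{TV}(Q_{l-1},Q_l)\le\delta_l$, and put $K_l=n_l\delta_l+m^{-2}$. Let $J_l$ be the number of transfers at level $l$. For every rule and every $l\le L$, the final state satisfies*
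$$\Theta^2\,\mathbb EJ_l\le16\,\Theta K_l,\qquad\|\mathbb Ev_l\|^2\le16\,\Theta K_l .$$

The buffer itself may have length of order $\sqrt{n_l}$ because of sampling noise. Only its mean is short. The difficulty is that this noise affects which examples are used later, and could thereby acquire a large mean. The procedure lets it do so only through the transfers, which are rare and so carry little information.

Finally, a transfer at level $l$ occurs only at a point where $u_l$ abstains. It raises $\|u_l\|^2$ by at most $3\Theta^2$, so the usual perceptron argument bounds $u_l$. $\square$

## 5 Insights for Practice

**A noisy representation handles Wasserstein shifts.** Let $\mathsf W_\gamma$ be the optimal transport distance for the cost $\min\{1,\|(x,y)-(x',y')\|/\gamma\}$. It allows all points to move slightly and a few points to move arbitrarily. Since $\mathsf W_\gamma\le\min\{\operatorname{TV},W_p/\gamma\}$ for every $p\ge1$, it covers both Assumption 3.1 and the $W_p$ shifts of Dong et al. (2022). A random projection followed by Gaussian noise turns such shifts into total variation shifts.

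**Corollary 5.1.** *Suppose that $\mathsf W_\gamma(P_t,P_{t+1})\le\Delta$ for all $t$ and that Assumption 3.2 holds with $\alpha=0$. Then a polynomial-time learner has expected target error at most $\varepsilon\cdot\operatorname{polylog}(nT/\gamma)$, with $\varepsilon$ as in Theorem 4.1. This is minimax optimal for $\mathsf W_\gamma$ up to logarithmic factors.*

**A few trusted labels repair a contaminated source.** Take $L=1$. Let $Q_0$ be a trusted source that is separable with margin $\gamma$, and let $Q_1$ be any source within total variation $\delta$ of it. For a desired error $\epsilon\ge\delta$, apply Proposition B.1(a) below with $n_1=\lceil\tilde O(\delta/(\gamma\epsilon)^2)\rceil$ and $n_2=\tilde O(1/(\gamma^2\epsilon))$. The expected error is $O(\epsilon)$, and the expected number of trusted examples is $2n_1$. This is about a $\delta/\epsilon$ fraction of what learning from the trusted source alone requires.

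Our guarantees are theoretical. We have not optimized the constants or run experiments.

## 6 Conclusion

For margin halfspaces, the minimax rate of supervised gradual domain adaptation is attainable in nearly linear time, up to logarithmic factors. Under a hardness assumption, this is impossible from pooled data. The same method tolerates Massart noise up to the optimal drift threshold. It remains open whether the rate $\sqrt{d\Delta}$ is efficiently attainable without a margin, and what the best efficient dependence on $\gamma$ is under Massart noise.

## Appendix A. Proof of Lemma 4.4

We begin with a deterministic inequality.

**Lemma A.1.** *Let $v^0=0$. For $r=1,\dots,R$, let $v^r$ be obtained by one of two operations:*

- *a contraction, $v^r=(I-c_rz_rz_r^\top)v^{r-1}+\xi_rz_r$, where $z_r\in\mathbb B$, $c_r\in[0,1]$ and $\xi_r\in\mathbb R$;*
- *a shift, $v^r=v^{r-1}+b_r$.*

*Given $\phi\in\mathbb R^d$, set $F^R=\phi$. Going backwards, set $F^{r-1}=(I-c_rz_rz_r^\top)F^r$ at a contraction and $F^{r-1}=F^r-b_r$ at a shift. With $q_r=F^r\cdot z_r$,*
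$$\phi\cdot v^R\le\tfrac12\|\phi\|^2+\sum_{\text{shifts}}\Big(b_r\cdot v^{r-1}+\tfrac12\|b_r\|^2\Big)+\sum_{\text{contractions}}\Big(\xi_rq_r-\tfrac12c_rq_r^2\Big).$$

*Proof.* Let
$$H_r=F^r\cdot v^r-\tfrac12\|F^r\|^2=\tfrac12\|v^r\|^2-\tfrac12\|F^r-v^r\|^2 .$$
Then $H_0\le0$ and $H_R=\phi\cdot v^R-\frac12\|\phi\|^2$.

A shift leaves $F-v$ unchanged, so $H_r-H_{r-1}=b_r\cdot v^{r-1}+\frac12\|b_r\|^2$.

At a contraction, $F^r\cdot v^r=F^{r-1}\cdot v^{r-1}+\xi_rq_r$ and
$$\|F^{r-1}\|^2=\|F^r\|^2-c_r\big(2-c_r\|z_r\|^2\big)q_r^2\le\|F^r\|^2-c_rq_r^2 .$$
Hence $H_r-H_{r-1}\le\xi_rq_r-\frac12c_rq_r^2$. Summing over $r$ proves the claim. $\square$

The numbers $q_r$ are computed without reference to the inputs $\xi_r$. We will use this below.

*Proof of Lemma 4.4.* Fix $l\le L$ and a deterministic vector $\phi$. Let $z_i$ be the point drawn at step $i$.

**Step 1: fair and biased steps.** Call step $i$ a *comparison* if its move is $(l,\sigma_i)$ with $\sigma_i\in\{\pm1\}$. Given that a step is a comparison, $z_i$ has law $\frac12(Q_{l-1}+Q_l)$ and
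$$\mathbb E[\sigma_i\mid z_i]=\psi(z_i),\qquad \psi=\frac{d(Q_{l-1}-Q_l)}{d(Q_{l-1}+Q_l)} .$$
We may therefore generate a comparison as follows. First draw $z_i$. With probability $|\psi(z_i)|$, call the step *biased* and put $\sigma_i=\operatorname{sign}\psi(z_i)$. Otherwise call it *fair* and let $\sigma_i$ be an independent uniform sign. The expected number of biased steps is $2n_l\operatorname{TV}(Q_{l-1},Q_l)\le2n_l\delta_l$.

Let $\mathcal G$ be the $\sigma$-field generated by all this randomness, over all $m$ steps, except the signs of the fair steps. Given $\mathcal G$, those signs are independent and uniform.

**Step 2: the record.** Define $\hat\rho\in\{0,\pm1,\dots,\pm l\}^m$ as follows. If step $i$ is a transfer at a level $k\le l$, put $\hat\rho_i=k\operatorname{sign}(v_k\cdot z_i)$. Otherwise put $\hat\rho_i=0$. The number of nonzero entries is $|\hat\rho|=\sum_{k\le l}J_k$.

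We claim that $\mathcal G$ and $\hat\rho$ determine, at every step $i$, the vectors $u_1,\dots,u_{L+1},v_{l+1},\dots,v_L$ and the numbers $j(z_i)$, $\omega(z_i)$ and $a_l(z_i)$. Suppose that these vectors are known before step $i$. Then $j(z_i)$ and $f(z_i)$ are known, and there are two cases.

- If $\hat\rho_i\neq0$, the step is a transfer of a known vector at a known level, and $\omega(z_i)=a_l(z_i)=0$.
- If $\hat\rho_i=0$, then $z_i$ overflows at no level $k\le l$, because transfers occur at the least overflowing level. So $v_{l+1},\dots,v_L$ decide whether there is a transfer, and which one. If there is none, then $\beta(z_i)$, $\omega(z_i)$ and all $a_k(z_i)$ with $k\ge l$ can be computed from the known vectors. An update of a perceptron, or of a buffer above level $l$, uses only these numbers and the move. The move is known from $\mathcal G$ unless it is $(l,\pm)$, and in that case only $v_l$ can change.

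The claim follows by induction. The same recursion can be run on an arbitrary string $\rho\in\{0,\pm1,\dots,\pm l\}^m$ in place of $\hat\rho$. We mark the resulting quantities by a superscript $\rho$. For each fixed $\rho$ they are $\mathcal G$-measurable, and for $\rho=\hat\rho$ they equal the true ones.

**Step 3: the evolution of the buffer.** Write $v$ for the current value of $v_l$. At a comparison, let $\omega_i=\omega(z_i)\mathbf 1[j(z_i)>l]$. Cases 3 and 4 of the procedure combine into
$$v\leftarrow v+\sigma_ia_l(z_i)z_i-\frac{1+\sigma_i}{2}\,\frac{\omega_i}{\Lambda}(v\cdot z_i)z_i .$$
This does nothing if $\omega_i=0$. If $\omega_i>0$, then $|v\cdot z_i|\le\Theta$. We now write every change of $v$ in the form of Lemma A.1.

- *A transfer at level $l$* is a shift by $b=-\Theta\operatorname{sign}(\hat\rho_i)z_i$. Since $|v\cdot z_i|>\Theta$, we have $b\cdot v+\frac12\|b\|^2\le-\frac12\Theta^2$.
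- *A biased step* is a contraction with $c=(1+\sigma_i)\omega_i/(2\Lambda)$ and $\xi=0$, followed by a shift by $b=\sigma_ia_l(z_i)z_i$. The contraction contributes a nonpositive term and does not increase $|v\cdot z_i|$. By (1), the shift contributes at most $\frac32\Theta+\frac98\le2\Theta$.
- *A fair step* is a contraction with $c=\omega_i/(2\Lambda)$ and $\xi=\sigma_i\omega_ih_i$. Here $h_i=(a_{l-1}(z_i)+a_l(z_i))/(2\omega_i)$ if $\omega_i>0$, and $h_i=0$ otherwise. By (1), $|h_i|\le\frac32$. Moreover, $h_i$ is determined by $\mathcal G$ and the fair signs before step $i$.

By Step 2, all the coefficients $c$ and shifts $b$ are functions of $\mathcal G$ and $\hat\rho$. Hence the number $q$ that Lemma A.1 attaches to a fair step $i$ has the form $q_i^{\hat\rho}$, where each $q_i^\rho$ is $\mathcal G$-measurable. For the final buffer, Lemma A.1 gives
$$\phi\cdot v_l+\tfrac12\Theta^2J_l\le\tfrac12\|\phi\|^2+2\Theta\,\#\{\text{biased steps}\}+S^{\hat\rho},\tag{3}$$
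where
$$S^\rho=\sum_{i\text{ fair}}\omega_i^\rho\Big(\sigma_ih_iq_i^\rho-\frac{(q_i^\rho)^2}{4\Lambda}\Big).$$
For every $\rho$, the factors $h_i$ in $S^\rho$ are those of the true run.

**Step 4: a union bound over records.** Fix $\rho$ and a fair step $i$. Condition on $\mathcal G$ and the earlier fair signs. Since $\cosh x\le e^{x^2/2}$ and $0\le\omega_i^\rho\le1$, the conditional expectation satisfies
$$\mathbb E\exp\frac{\sigma_i\omega_i^\rho h_iq_i^\rho}{5\Lambda}\le\exp\frac{9\,\omega_i^\rho(q_i^\rho)^2}{200\Lambda^2}\le\exp\frac{\omega_i^\rho(q_i^\rho)^2}{20\Lambda^2}.$$
Iterating over the fair steps gives $\mathbb E\exp(S^\rho/(5\Lambda))\le1$. By Jensen's inequality,
$$\mathbb E\Big[\frac{S^{\hat\rho}}{5\Lambda}-\mu|\hat\rho|\Big]\le\ln\sum_\rho e^{-\mu|\rho|}\,\mathbb Ee^{S^\rho/(5\Lambda)}\le m\ln(1+2Le^{-\mu})\le\frac{\kappa}{5Lm^2}.$$

Let $M_l=\max_{k\le l}\mathbb EJ_k$, so that $\mathbb E|\hat\rho|\le LM_l$. The parameters satisfy $5\Lambda\mu L=\Theta^2/4$ and $\Lambda\kappa/L=\Theta$. Therefore $\mathbb ES^{\hat\rho}\le\frac14\Theta^2M_l+\Theta m^{-2}$. Taking expectations in (3), we obtain
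$$\phi\cdot\mathbb Ev_l+\tfrac12\Theta^2\,\mathbb EJ_l\le\tfrac12\|\phi\|^2+4\Theta K_l+\tfrac14\Theta^2M_l\tag{4}$$
for every $l\le L$ and every $\phi$.

Apply (4) with $\phi=0$ at a level $k\le l$ that attains $M_l$. Since $K_k\le K_l$ and $M_k\le M_l$, this gives $\Theta^2M_l\le16\Theta K_l$. Then (4) with $\phi=\mathbb Ev_l$ gives $\frac12\|\mathbb Ev_l\|^2\le8\Theta K_l$. $\square$

## Appendix B. Proof of Theorems 4.1 and 4.2

### B.1 The error of the cascade

Keep the notation of Lemma 4.4. Let $\delta\ge\delta_L$ be an upper bound on $\operatorname{TV}(Q_0,Q_l)$ for all $l$, and set
$$N=n_{L+1},\qquad D=\max_{l\le L}\frac{\Theta K_l}{\gamma^2n_l^2}.$$
When $\lambda:=\eta+\kappa\le\frac12$, define the *Massart rule* by
$$\theta_j=\kappa\gamma^2n_j,\qquad\omega_j(s)=\frac{\theta_j}{\theta_j+|s|},\qquad\beta_j(s)=\omega_j(s)\big(\lambda+(1-2\lambda)\chi(s)\big).$$
We abbreviate $\chi(f(z))$ to $\chi$. The expected error of the output on $Q_0$ is $\bar Q_0[\chi]$.

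**Proposition B.1.** *Let $Q_0$ be the law of $YX$ under $P_{T-1}$.*

*(a) Under Assumption 3.2, the perceptron rule gives*
$$\bar Q_0[\chi]\le6\alpha+3\delta+\frac5{\gamma^2N}+44L\sqrt D .$$

*(b) Under Assumption 3.3, the Massart rule gives*
$$\bar Q_0[\chi]\le\eta+O\Big(L\Big(\kappa+\delta+\frac D\kappa\Big)+\frac1{\kappa\gamma^2N}\Big).$$

*Proof.* Let $A$ be the set of points that do not overflow, and let $A_l=A\cap\{j=l\}$. These sets depend on the state. We first record two bounds that hold for any rule.

At a transfer at level $l$ we have $l<j(z)$, so $|u_l\cdot z|\le\Theta$ and $\|u_l\|^2$ grows by at most $3\Theta^2$. In case 2 of the procedure it grows by at most $2\beta f+\beta^2$. By Lemma 4.4,
$$\mathbb E\|u_l\|^2\le48\Theta K_l+n_l\,\bar Q_{l-1}\big[\mathbf 1_{A_l}(2\beta f+\beta^2)\big],\tag{5}$$
where the first term is absent for $l=L+1$.

Every overflowing draw causes a transfer. Counting only the moves $(L+1,0)$ gives
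$$N\,\bar Q_L[\mathbf 1_{A^c}]\le\sum_{l\le L}\mathbb EJ_l\le\frac{16LK_L}{\Theta}\le K_L .$$
Since $K_L/N\le\delta+1/N$, it follows that
$$\bar Q_0[\mathbf 1_{A^c}]\le2\delta+1/N.\tag{6}$$

(a) Let $r=\bar Q_0[\omega]$. By (1) we have $\frac12\omega\le a_0\le\frac32\omega$. Hence
$$\frac{a_0\,w\cdot z}{\gamma}\ge\frac\omega2-\frac32\Big(1-\frac{w\cdot z}{\gamma}\Big)_+ .$$

For $l\le L$, the integrand in (5) is nonpositive, because on $A_l$ either $\beta=0$, or $\beta=1$ and $f<-\Theta$. Together with Lemma 4.4, this gives
$$\|\mathbb E[u_l+v_l]\|\le(\sqrt{48}+4)\sqrt{\Theta K_l}\le11\gamma n_l\sqrt D .$$
For $l=L+1$, the integrand is at most $\omega$, so $\mathbb E\|u_{L+1}\|^2\le N(r+\delta)$.

Taking the inner product of (2) with $w/\gamma$ yields
$$\frac r2-\frac{3\alpha}2\le11L\sqrt D+\sqrt{\frac{r+\delta}{\gamma^2N}}\le11L\sqrt D+\frac{r+\delta}4+\frac1{\gamma^2N}.$$
Thus $r\le6\alpha+\delta+4/(\gamma^2N)+44L\sqrt D$. Since $\chi\le\omega+\mathbf 1_{A^c}$, part (a) follows from (6).

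(b) We first bound the left side of (2) from below. Fix a state. The function $f$ is odd, while $j$, $\omega$ and $\mathbf 1_A$ are even. Hence $\beta(z)+\beta(-z)=\omega(z)$.

Condition on $X$. Put $z^*=\operatorname{sign}(w\cdot X)X$ and $\chi^*=\chi(f(z^*))$. Let $p\le\eta$ be the conditional probability that $Z=-z^*$. By (1),
$$\mathbb E[a_0\,w\cdot Z\mid X]\ge|w\cdot X|\big(\beta(z^*)-p\omega-\kappa\omega\big)=|w\cdot X|\,\omega\,\big[\eta-p+(1-2\lambda)\chi^*\big].$$
The bracket is nonnegative. It is also at least $\mathbb E[\chi\mid X]-\lambda-\kappa$, because
$$\mathbb E[\chi\mid X]=p+(1-2p)\chi^*\le2\lambda-p+(1-2\lambda)\chi^* .$$
Using $|w\cdot X|\ge\gamma$, we get
$$\frac{\bar Q_0[a_0\,w\cdot z]}{\gamma}\ge\bar Q_0[\omega(\chi-\lambda)]-\kappa.\tag{7}$$

Next we bound the right side of (2) from above. The arithmetic–geometric mean inequality and Lemma 4.4 give
$$\frac{w\cdot\mathbb Eu_l}{\gamma n_l}\le\frac\kappa2+\frac{\mathbb E\|u_l\|^2}{2\theta_ln_l},\qquad\frac{w\cdot\mathbb Ev_l}{\gamma n_l}\le4\sqrt D\le2\kappa+\frac{2D}\kappa .$$
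We substitute (5) and treat its three terms in turn.

- The first term contributes at most $24D/\kappa$.
- On $A_l$ we have $\beta f/\theta_l=\omega|f|(\lambda-\chi)/\theta_l=(1-\omega)(\lambda-\chi)$. The function $\mathbf 1_{A_l}(1-\omega)(\lambda-\chi)$ takes values in $[\lambda-1,\lambda]$, so replacing $Q_{l-1}$ by $Q_0$ costs at most $\delta$.
- On $A_l$ we have $\beta^2/(2\theta_l)\le\theta_l/(2(\theta_l+|f|)^2)$. For $l\le L$ this is at most $1/(8\Theta)\le\kappa/2$, because $|f|>\Theta$. For $l=L+1$ it is at most $1/(2\kappa\gamma^2N)$.

Summing over $l$ gives
$$\frac{\bar Q_0[a_0\,w\cdot z]}{\gamma}\le\bar Q_0[\mathbf 1_A(1-\omega)(\lambda-\chi)]+(L+1)\Big(3\kappa+\delta+\frac{26D}\kappa\Big)+\frac1{2\kappa\gamma^2N}.$$
Combine this with (7), and recall that $\omega=0$ outside $A$. We obtain
$$\bar Q_0[\mathbf 1_A(\chi-\lambda)]\le\kappa+(L+1)\Big(3\kappa+\delta+\frac{26D}\kappa\Big)+\frac1{2\kappa\gamma^2N}.$$
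Since $\chi\le\lambda+\mathbf 1_A(\chi-\lambda)+\mathbf 1_{A^c}$, part (b) follows from (6). $\square$

### B.2 From domains to levels

Fix an integer window length $1\le B\le T-1$ and put $\iota=\log_2(4nB)$. We will prove the bounds (8) and (9) below. If $nB<30\iota$, a coin flip satisfies both, so assume that $nB\ge30\iota$. Set
$$g=\Big\lceil\frac{30\iota}{n}\Big\rceil\le B,\qquad\nu=\Big\lfloor\frac{ng}{30\iota}\Big\rfloor\ge\frac{ng}{60\iota},\qquad n_l=2^{l-1}\nu .$$
Let $L$ be the largest integer with $2^{L-1}g\le B$. Then $1\le L\le\iota-1$ and
$$\frac{nB}{60\iota}\le N\le m\le4N\le nB .$$

Going backwards from $P_{T-1}$, form $2^{L-1}$ blocks of $g$ consecutive domains. Let $R_s$ be the law of $Z$ under the latest domain of block $s$. Put $Q_0=R_1$. For $1\le l\le L$, let $Q_l$ be the uniform mixture of $R_1,\dots,R_{2^{l-1}}$. We may take $\delta_l=2^{l-1}g\Delta$ and $\delta=B\Delta$. Then
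$$D\le\frac{\Theta}{\gamma^2}\Big(\frac{60\iota\Delta}{n}+\Big(\frac{60\iota}{nB}\Big)^2\Big).$$

To draw from $Q_l$, the learner chooses one of its blocks uniformly and takes the next unused example of that block. If the block is exhausted, it stops and outputs the coin-flip classifier. This differs from exact sampling in two ways.

First, the examples of block $s$ need not have law $R_s$. Each is within total variation $(g-1)\Delta$ of it, and $n(g-1)<30\iota$. So the examples of all blocks can be coupled with independent examples of the correct laws, with failure probability at most $30\iota B\Delta$.

Second, a block may be exhausted. For each $l$, the draws from $Q_l$ make at most $5\nu$ requests to a given block in expectation. The total number of requests to that block is therefore binomial with mean at most $5\nu(L+1)\le ng/6$. A binomial variable with mean at most $t/6$ reaches $t$ with probability at most $2^{-t}$. So some block is exhausted with probability at most $B2^{-ng}\le1/(nB)$.

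Passing from $P_{T-1}$ to $P_T$ costs a further $\Delta$. Altogether,
$$\mathbb E\operatorname{err}_T(h)\le\bar Q_0[\chi]+31\iota B\Delta+\frac1{nB}.$$
Each step reads one example and uses $O(dL)$ arithmetic operations.

*Proof of Theorem 4.1(i).* Under the perceptron rule, $\Theta=O(\iota^3)$. Proposition B.1(a) gives
$$\mathbb E\operatorname{err}_T(h)\le6\alpha+O(\iota^4)\Big(B\Delta+\sqrt{\frac{\Delta}{n\gamma^2}}+\frac1{nB\gamma^2}\Big).\tag{8}$$
Take $B=\min\{T-1,\lceil(n\gamma^2\Delta)^{-1/2}\rceil\}$. Then the bracket is $O(\varepsilon)$ and $\iota\le\Gamma+1$. $\square$

*Proof of Theorem 4.2.* Let
$$\kappa=\Big(\frac{\Delta}{n\gamma^2}\Big)^{1/3}+\frac1{\gamma\sqrt{nB}} .$$
If $\eta+\kappa>\frac12$, a coin flip has error less than $\eta+\kappa$. Otherwise use the Massart rule. Then $\Theta=O(\iota^3/\kappa)$, so
$$D=O(\iota^3/\kappa)\,(\iota\kappa^3+\iota^2\kappa^4)=O(\iota^5\kappa^2),\qquad\frac1{\kappa\gamma^2N}\le60\iota\kappa .$$
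Proposition B.1(b) gives
$$\mathbb E\operatorname{err}_T(h)\le\eta+O(\iota^6)(\kappa+B\Delta).\tag{9}$$
Take $B=\min\{T-1,\lceil(n\gamma^2\Delta^2)^{-1/3}\rceil\}$. Then $\iota\le\Gamma+1$, and $\kappa+B\Delta$ is at most a constant times the bracket in the theorem. $\square$

### B.3 The lower bound

*Proof of Theorem 4.1(ii).* Let $k=\lfloor\gamma^{-2}\rfloor-1\ge1/(2\gamma^2)$. Give orthonormal vectors $e_0,\dots,e_k$ independent uniform labels $y_0,\dots,y_k$. The unit vector $\sum_iy_ie_i/\sqrt{k+1}$ separates them with margin at least $\gamma$. Put
$$p=\min\Big\{1,\ \max\Big(\Delta,\ \sqrt{\frac{k\Delta}{n}},\ \frac{k}{2nT}\Big)\Big\}\ge\frac{\min\{1,\varepsilon\}}{12},\qquad p_t=\big(p-(T-t)\Delta\big)_+ .$$
Let $P_t$ give mass $p_t/k$ to each $(e_i,y_i)$ with $i\ge1$, and the remaining mass to $(e_0,y_0)$. Assumption 3.1 holds.

For $i\ge1$, the expected number of training examples equal to $e_i$ is $\frac nk\sum_{t<T}p_t$. This is zero if $p\le\Delta$, and it is always at most $\frac nk\min\{p^2/(2\Delta),\,pT\}$. By the choice of $p$, it is at most $\frac12$.

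So $e_i$ is unseen with probability at least $\frac12$, and in that case it is misclassified with probability $\frac12$. The target error, averaged over the labels, is at least $p/4$. Some fixed labeling has expected error at least this large. $\square$

## Appendix C. Proof of Proposition 4.3 and Corollary 5.1

*Proof of Proposition 4.3.* Let $\zeta=2^{-\sqrt{\log d}}$. Consider the distributions $\mathcal D$ on $\{\pm1\}^d\times\{\pm1\}$ for which some $w$ with $\|w\|_1\le\operatorname{poly}(d)$ satisfies $\Pr[Y\,w\cdot X\le1]\le\zeta$. Theorem 1.4 of Daniely (2016) states that, under the assumption, no polynomial-time algorithm finds with constant probability a classifier of error at most $\frac12-d^{-c}$ for every such $\mathcal D$, for any fixed $c>0$.

Rescale $X$ and $w$ to unit length. Then $\mathcal D=(1-\zeta')\mathcal D_0+\zeta'\mathcal D_1$, where $\zeta'\le\zeta$ and $\mathcal D_0$ is separable with margin $\gamma=1/\operatorname{poly}(d)$. Put $T=2+\lceil1/(\gamma^2\zeta)\rceil$ and $P_T=\mathcal D_0$. For $t<T$, put
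$$P_t=(1-\lambda_t)\mathcal D_0+\lambda_t\mathcal D_1,\qquad\lambda_t=2\zeta'\,\frac{T-1-t}{T-2}.$$
Assumptions 3.1 and 3.2 hold with $\Delta=2\gamma^2\zeta^2$ and $\alpha=0$. With $n=1$, Theorem 4.1 gives expected error $O(\zeta\log^4d)=o(1)$.

The pooled distribution is exactly $\mathcal D$. Suppose that a pooled learner has expected target error at most $1/20$. By Markov's inequality, its error on $\mathcal D$ is at most $\frac15+\zeta$ with probability at least $\frac34$. By Daniely's theorem, it cannot run in polynomial time. $\square$

*Proof of Corollary 5.1.* The lower bound follows from Theorem 4.1(ii), because $\mathsf W_\gamma\le\operatorname{TV}$.

For the upper bound, assume that $\varepsilon\le1$. Let $k=\lceil C\gamma^{-2}\ln(2/(\gamma\varepsilon))\rceil$ for a large constant $C$. Draw one $k\times d$ matrix $G$ with independent $\mathcal N(0,1/k)$ entries. Replace every training or test input $x$ by
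$$\tilde x=\tfrac12\Pi(Gx+\xi),$$
where $\xi\sim\mathcal N(0,I_k/k)$ is drawn afresh each time and $\Pi$ is the projection onto the ball of radius 2. Given $G$, the transformed examples are independent.

*The margin is preserved.* By symmetry, $y\tilde x$ has the law of $\frac12\Pi(Gz+\xi)$. Fix $z$ with $w\cdot z\ge\gamma$. Apply the Johnson–Lindenstrauss bounds for norms and inner products (Arriaga and Vempala, 1999) to the Gaussian matrix $[G\ \xi]$ and the vectors $(w,0)$ and $(z,1)$. They give
$$\|Gw\|\le2,\qquad\|Gz+\xi\|\le2,\qquad Gw\cdot(Gz+\xi)\ge\gamma/2,$$
except with probability $O(e^{-ck\gamma^2})$ for an absolute $c>0$. This is at most $\gamma\varepsilon$ by the choice of $k$. So the transformed domain satisfies Assumption 3.2 with the vector $\frac12\Pi(Gw)$, margin $\gamma/8$, and a loss $\alpha(G)$ such that
$$\mathbb E\alpha(G)\le(1+8/\gamma)\gamma\varepsilon\le9\varepsilon .$$

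*The shifts become small in total variation.* Given $G$, the laws of $\tilde x$ and $\tilde x'$ are within total variation $\min\{1,\sqrt k\|G(x-x')\|\}$. The mean of this quantity over $G$ is at most $\min\{1,\sqrt k\|x-x'\|\}$. Pairs with different labels already have transport cost 1. Integrating over an optimal coupling shows that the total variation distance $\Delta_t(G)$ between consecutive transformed domains satisfies
$$\mathbb E\Delta_t(G)\le\gamma\sqrt k\,\Delta .$$

Now run the learner of Appendix B.2 on the transformed data, with the perceptron rule and the window of Theorem 4.1. Given $G$, apply Proposition B.1(a), taking $\delta_l$ to be the sum of $\Delta_t(G)$ over the last $2^{l-1}g$ labeled domains and $\delta=\delta_L$. Bound the maximum in $D$ by a sum over $l$.

The resulting error bound, including the coupling errors of Appendix B.2, is a concave nondecreasing function of $\alpha(G)$ and the $\Delta_t(G)$. By Jensen's inequality, (8) holds up to a factor $O(\sqrt L)$, with $9\varepsilon$ in place of $\alpha$ and $\gamma\sqrt k\,\Delta$ in place of $\Delta$. Since $\gamma\sqrt k=O\big(\sqrt{\log(nT/\gamma)}\big)$, the corollary follows. $\square$
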